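\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator*{\ext}{ext}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Variational Representations and Lieb's Concavity Theorem\\ for Schatten Norms of Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We extend the concavity and convexity theorem for $\tr(B^{q/2}K^*A^pKB^{q/2})^s$ from matrices $K$ to tensors with any number of legs. Singular values are replaced by a variational Schatten (quasi-)norm $\|\cdot\|_\theta$, indexed by real weights on the edges of a tree whose leaves are the legs. We assume that every subtree has total weight greater than $-1$, and that edges defining the same cut do not have opposite signs. We then determine all $p\in\mathbb R^m$ and $s>0$ for which $\|(A_1^{p_1/2}\otimes\cdots\otimes A_m^{p_m/2})K\|_\theta^{2s}$ is jointly concave, or jointly convex, in $(A_1,\dots,A_m)$ for every $K$ in every finite dimension. The result contains the matrix theorem of Hiai and Zhang and Ando's theorem on tensor products. It also gives the exact ranges for Pisier's two-index norms of positive operators. The proof rests on a polar decomposition of tensors, which shows that these norms are multiplicative. For nonnegative weights they yield entanglement monotones and, in a limit, points of Strassen's asymptotic spectrum.
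\end{abstract}

\section{Introduction}

All Hilbert spaces below are complex and finite dimensional. We write $\|X\|_r$ for the Schatten norm or quasi-norm of a matrix, $\|K\|$ for the Euclidean norm of a tensor, and $x_+=\max\{x,0\}$. The $\alpha$-$z$ R\'enyi relative entropy \cite{AD} of two invertible density matrices is
\[
D_{\alpha,z}(A\|B)=\frac1{\alpha-1}\log\tr\left(B^{\frac{1-\alpha}{2z}}A^{\frac\alpha z}B^{\frac{1-\alpha}{2z}}\right)^z .
\]
Its behaviour under quantum channels is decided by the joint concavity or convexity of
\begin{equation}\label{matrix}
\tr\left(B^{q/2}K^*A^pKB^{q/2}\right)^s=\|A^{p/2}KB^{q/2}\|_{2s}^{2s},\qquad s>0 .
\end{equation}
The study of this function began with Lieb \cite{Lieb}, Epstein \cite{Eps} and Ando \cite{Ando}. It was continued in \cite{CL,Hiai,CFL} and completed by Zhang \cite{Zhang}. The function \eqref{matrix} is concave for all $K$ exactly when $p,q\in[0,1]$ and $s(p+q)\le1$. It is convex for all $K$ exactly when $p,q\in[-1,0]$, or when one exponent lies in $[1,2]$, the other lies in $[-1,0]$, and $s(p+q)\ge1$.

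Shi \cite{Shi} derived the sufficiency of these conditions from variational representations based on the H\"older inequality and its reverse. He also proved concavity for symmetric anti-norms that obey the H\"older inequality. Huang \cite{Huang} treated monotone concave unitarily invariant functions, and Zhou \cite{Zhou} has lifted such statements to Horn and unitary orbit inequalities. All of these results concern the singular values of one matrix, with one variable acting on each side.

For a tensor $K\in H_1\otimes\cdots\otimes H_m$ there is one variable for each leg, but there are no singular values. Apart from cases obtained by grouping the legs into a matrix, the result known to us is Ando's theorem on $A_1^{p_1}\otimes\cdots\otimes A_m^{p_m}$ \cite{Ando}, which concerns the Euclidean norm. Other norms of tensors do occur in quantum information theory. For instance, the sandwiched R\'enyi conditional entropy is given by one of Pisier's vector-valued Schatten norms \cite{Pis,DJKR}, and hence by a norm of a purification with three legs.

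In this paper we take the variational representation as the definition of the norm. For $\theta\in\mathbb R^m$ put
\begin{equation}\label{star}
\|K\|_\theta=\ext_{\tau_1}\cdots\ext_{\tau_m}\left\|\left(\tau_1^{-\theta_1/2}\otimes\cdots\otimes\tau_m^{-\theta_m/2}\right)K\right\| .
\end{equation}
Here $\tau_j$ runs over the invertible density matrices on $H_j$, and $\ext$ is an infimum if $\theta_j>0$ and a supremum otherwise. For $m=2$ and $\theta_1=\theta_2=1/r-1/2$ this is $\|K\|_r$. We speak of a norm even when the triangle inequality fails. Let
\[
\cL_\theta=\Big\{p\in[0,1]^m:\ \sum_j(p_j-\theta_j)_+\le1\Big\},\qquad \bar p=\sum_jp_j,
\]
and let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$. Suppose that $\sum_j(-\theta_j)_+<1$, and that $\theta_1\theta_2\ge0$ if $m=2$. Our main result says that, for $s>0$, the function
\begin{equation}\label{Psi}
\Psi(A_1,\dots,A_m)=\left\|\left(A_1^{p_1/2}\otimes\cdots\otimes A_m^{p_m/2}\right)K\right\|_\theta^{2s}
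\end{equation}
of positive definite operators is
\begin{itemize}
\item jointly concave for all $K$ if and only if $p\in\cL_\theta$ and $s\bar p\le1$;
\item jointly convex for all $K$ if and only if either $p\in[-1,0]^m$, or $s\bar p\ge1$ and $2e_j-p\in\cL_{-\theta}$ for some $j$.
\end{itemize}
The case $m=2$ contains the theorem on \eqref{matrix}, and $\theta=0$, $s=1$ is Ando's theorem. The choice $\theta_j=1-1/m$, $p_j=1$, $s=1/m$ extends the joint concavity of the fidelity to $m$ variables. We prove the result in a more general form, in which the weights sit on any family of sets of legs that are pairwise nested or disjoint.

The main step is a polar decomposition. Every tensor is a multiple of a unit tensor acted on by powers of its own marginals, and the multiple is the norm. It follows that $\|\cdot\|_\theta$ is multiplicative. For $\theta\ge0$ we obtain entanglement monotones and points of Strassen's asymptotic spectrum of tensors. Related functionals were constructed by other methods in \cite{CVZ,Vrana,BV}; see also \cite{Bot}.

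Several ideas are borrowed. Norms defined by such extrema go back to Pisier \cite{Pis}. The reduction to Epstein's theorem follows \cite{CL,Zhang,Shi}, and the interpolation of weighted norms follows Beigi \cite{Beigi}. Multiplicativity of optimized R\'enyi quantities was obtained from optimality conditions in \cite{HT}. One step in Theorem \ref{polar} is a form of Kiselman's minimum principle \cite{Kis}.

Section 2 defines the norms and proves H\"older inequalities for them. Section 3 contains the polar decomposition and the variational representations. Section 4 proves the main theorem and gives the applications.

\section{H\"older Inequalities for Tensors}

Complex powers of a positive semidefinite operator are taken on its support, so $\sigma^0$ is the support projection. With the convention $2/0=\infty$, the H\"older inequality for matrices reads
\begin{equation}\label{holder}
\|XY\|_{2/(a+b)}\le\|X\|_{2/a}\|Y\|_{2/b},\qquad a,b\ge0 .
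\end{equation}
Next to a factor $\tau^{-\vartheta/2}$, the symbol $\ext_\tau$ denotes the infimum over invertible density matrices if $\vartheta>0$, and the supremum if $\vartheta\le0$. Then
\begin{equation}\label{basic}
\ext_\tau\|\tau^{-\vartheta/2}X\|_{2/t}=\|X\|_{2/(t+\vartheta)},\qquad t\ge0,\quad t+\vartheta\ge0 .
\end{equation}
One inequality is \eqref{holder}. For the other, take $\tau$ proportional to $(XX^*+\varepsilon I)^{1/(t+\vartheta)}$ and let $\varepsilon\to0$. If $t+\vartheta=0$, let $\tau$ tend to the projection onto a top eigenvector of $XX^*$.

Fix $m\ge2$. Let $[m]=\{1,\dots,m\}$, $H_S=\bigotimes_{j\in S}H_j$ and $H=H_{[m]}$. An operator on $H_S$ acts on $H$ as the identity on the other legs.

Let $\cT$ be a family of nonempty proper subsets of $[m]$ that contains all singletons, and in which any two sets are nested or disjoint. Ordered by inclusion, $\cT\cup\{[m]\}$ is a tree with root $[m]$, whose leaves are the legs. A \emph{weight} is a vector $\theta\in\mathbb R^{\cT}$. We attach $\theta_S$ to the edge from $S$ to its parent, and write $\bar\theta=\sum_S\theta_S$.

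A \emph{subtree} $\Gamma$ is a connected subgraph, possibly a single vertex. Let $\theta(\Gamma)$ be the sum of the weights of its edges. For $p\in\mathbb R^m$, let $p(\Gamma)$ be the sum of $p_j$ over the legs that are vertices of $\Gamma$. Define
\[
\cL_\theta=\left\{p\in[0,\infty)^m:\ p(\Gamma)\le1+\theta(\Gamma)\ \text{for every subtree }\Gamma\right\}.
\]
Single leaves give the conditions $p_j\le1$. We call $\theta$ \emph{admissible} if $1+\theta(\Gamma)>0$ for every $\Gamma$.

List $\cT$ as $S_1,\dots,S_k$ so that each set comes after its proper subsets. For any weight put
\begin{equation}\label{norm}
\|K\|_\theta=\ext_{\tau_{S_1}}\cdots\ext_{\tau_{S_k}}\left\|\tau_{S_k}^{-\theta_{S_k}/2}\cdots\tau_{S_1}^{-\theta_{S_1}/2}K\right\|,
\end{equation}
where $\tau_S$ acts on $H_S$. When $\cT$ consists of the singletons, the tree is a star and we recover the definitions of the introduction.

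The function \eqref{norm} is absolutely homogeneous and invariant under unitaries on each leg. Since $\tau\le I$, and since $\tau$ may be maximally mixed,
\begin{equation}\label{equiv}
d^{-\kappa}\|K\|\le\|K\|_\theta\le d^{\kappa}\|K\|,\qquad d=\dim H,\quad \kappa=\tfrac12\sum_S|\theta_S| .
\end{equation}
Using $\langle K,G\rangle=\langle\tau^{-\vartheta/2}K,\tau^{\vartheta/2}G\rangle$ once for each set, we also get
\begin{equation}\label{dual}
|\langle K,G\rangle|\le\|K\|_\theta\,\|G\|_{-\theta}.
\end{equation}

For a unit vector $L\in H$, let $\sigma_S$ be the marginal of $LL^*$ on $H_S$, and write $\sigma_j=\sigma_{\{j\}}$. For real or complex $\theta$ define
\[
L_\theta=\sigma_{S_1}^{\theta_{S_1}/2}\cdots\sigma_{S_k}^{\theta_{S_k}/2}L .
\]
Operators on disjoint sets commute, so $L_\theta$ does not depend on the list. We have $\sigma_R^0L=L$, and $\sigma_R^0\sigma_S^z=\sigma_S^z$ for $R\subset S$. Hence each factor in $L_\theta$ acts on a vector in its own support. Cancelling the factors one at a time gives
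\begin{equation}\label{pair}
L_0=L,\qquad \langle L_\theta,L_{-\theta}\rangle=1\quad(\theta\text{ real}).
\end{equation}

For a density matrix $\sigma$ and $t\ge0$, set $\|T\|_{t,\sigma}=\|T\sigma^{t/2}\|_{2/t}$. Note that $\|I\|_{t,\sigma}=1$.

\begin{lemma}\label{factors}
Let $\sigma$ be a density matrix on a tensor product of $n$ spaces, with marginals $\sigma_1,\dots,\sigma_n$. If $t_l\ge0$ and $u=t_1+\dots+t_n\le1$, then
\[
\|T_1\otimes\cdots\otimes T_n\|_{u,\sigma}\le\prod_l\|T_l\|_{t_l,\sigma_l}.
\]
\end{lemma}

\begin{proof}
We may replace $T_l$ by $T_l\sigma_l^0$ and assume $\|T_l\|_{t_l,\sigma_l}=1$. The polar decomposition of $T_l\sigma_l^{t_l/2}$ gives $T_l=V_l\xi_l^{t_l/2}\sigma_l^{-t_l/2}$, with a contraction $V_l$ and a density matrix $\xi_l$. If $t_l=0$, take $V_l=T_l$ and $\xi_l=\sigma_l$. Put
\[
G(z)=\Big(\bigotimes_l\xi_l^{z_l/2}\sigma_l^{-z_l/2}\Big)\sigma^{(z_1+\dots+z_n)/2},\qquad
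g(x)=\sup_{y\in\mathbb R^n}\|G(x+iy)\|_{2/(x_1+\dots+x_n)} .
\]
It suffices to show that $g\le1$ on the simplex $x_l\ge0$, $\sum_lx_l\le1$.

The function $G$ is entire, and bounded when its argument has real part in the simplex. By the three lines theorem for Schatten norms,
\[
g((1-\lambda)x+\lambda x')\le g(x)^{1-\lambda}g(x')^\lambda,\qquad 0\le\lambda\le1 .
\]
So only the vertices need to be checked. At $x=0$ all factors are contractions. At $x=e_l$ the factors with index other than $l$ are contractions that can be moved to the left. Taking the partial trace of $\sigma$ then gives $\|G(e_l+iy)\|_2^2\le\tr\xi_l\sigma_l^0\le1$.
\end{proof}

\begin{theorem}\label{key}
Let $\theta$ be any weight, $p\in\cL_\theta$ and $y\in\mathbb R^{\cT}$. For every unit vector $L$ and all operators $C_j$ on $H_j$,
\[
\|(C_1\otimes\cdots\otimes C_m)L_{\theta+iy}\|_\theta\le\prod_j\|C_j\|_{p_j,\sigma_j}.
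\]
\end{theorem}

\begin{proof}
For a vertex $S$, let $u_S$ be the maximum of $p(\Gamma)-\theta(\Gamma)$ over the subtrees with top vertex $S$. For $S\in\cT$ put $t_S=(u_S-\theta_S)_+$. Then $0\le u_S\le1$ and $u_{\{j\}}=p_j$. If $S$ is not a leaf, then $u_S=\sum_Rt_R$, summed over its children $R$.

Given the density matrices $\tau_S$, define operators from the leaves upwards:
\[
T_{\{j\}}=C_j,\qquad T_S'=\tau_S^{-\theta_S/2}\,T_S\,\sigma_S^{(\theta_S+iy_S)/2},\qquad T_S=\bigotimes_{R\text{ child of }S}T_R' .
\]
For $K=(\bigotimes_jC_j)L_{\theta+iy}$, the vector inside the norm in \eqref{norm} is $T_{[m]}L$. The operator $T_S$ depends only on those $\tau_R$ that are chosen before $\tau_S$.

Let $v=t_S+\theta_S=\max\{u_S,\theta_S\}$. By \eqref{basic} and then \eqref{holder},
\[
\ext_{\tau_S}\|T_S'\|_{t_S,\sigma_S}=\|T_S\sigma_S^{v/2}\|_{2/v}\le\|T_S\|_{u_S,\sigma_S}.
\]
Fix $\varepsilon>0$. The bound $\|T_S'\|_{t_S,\sigma_S}\le(1+\varepsilon)\|T_S\|_{u_S,\sigma_S}$ therefore holds for every $\tau_S$ if $\theta_S\le0$, and for a suitable $\tau_S$ if $\theta_S>0$. We make that choice at each infimum in \eqref{norm}.

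At every vertex that is not a leaf, Lemma \ref{factors} gives $\|T_S\|_{u_S,\sigma_S}\le\prod_R\|T_R'\|_{t_R,\sigma_R}$. At the root, $\sigma_{[m]}=LL^*$ and the left side is $\|T_{[m]}L\|$. Hence $\|T_{[m]}L\|\le(1+\varepsilon)^k\prod_j\|C_j\|_{p_j,\sigma_j}$, whatever is chosen at the suprema. Let $\varepsilon\to0$.
\end{proof}

\section{Variational representations of some tensor functionals}

We use four standard facts.
\begin{enumerate}
\item[(a)] For $0<r<\infty$, the function $\log\|X\|_r$ is plurisubharmonic. Indeed, it is the maximum, over decreasing probability vectors $\lambda$, of
\[
\sum_l(\lambda_l-\lambda_{l+1})\log\|{\wedge^l}X\|_\infty-\frac1r\sum_l\lambda_l\log\lambda_l .
\]
\item[(b)] Let $h$ be Hermitian. If $\log N$ is plurisubharmonic and $N$ is invariant under the unitaries $e^{iyh}$, then $\log N(e^{xh}K)$ is convex in $x\in\mathbb R$. The reason is that a subharmonic function of $x+iy$ that does not depend on $y$ is convex.
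\item[(c)] For $t>0$ and Hermitian $h$, the derivative of $\log\|e^{xh}\|_{t,\sigma}$ at $x=0$ is $\tr\sigma h$. This follows by differentiating $\tr(\sigma^{t/2}e^{2xh}\sigma^{t/2})^{1/t}$ on the support of $\sigma$.
\item[(d)] (Wiener--Masani \cite{WM}.) Let $w$ be a measurable positive definite matrix function on the unit circle, with $w$ and $w^{-1}$ bounded. Then $w=WW^*$ almost everywhere, where $W$ and $W^{-1}$ are bounded and analytic in the disc.
\end{enumerate}

The next theorem takes the place of the singular value decomposition.

\begin{theorem}\label{polar}
Let $\theta$ be admissible.
\begin{enumerate}
\item[(i)] Every nonzero $K\in H$ equals $cL_\theta$ for some $c>0$ and some unit vector $L$.
\item[(ii)] $\|L_\theta\|_\theta=1$ for every unit vector $L$.
\item[(iii)] $\|\cdot\|_\theta$ is continuous and $\log\|\cdot\|_\theta$ is plurisubharmonic on $H$.
\end{enumerate}
\end{theorem}

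\begin{proof}
The admissible weights form an open convex set $\Theta$, which contains $0$ and all weights with positive entries. For $\theta\in\Theta$ we have $0\in\cL_\theta$. Theorem \ref{key} then gives $\|L_{\theta+iy}\|_\theta\le1$, so $\|L_{\theta+iy}\|\le d^\kappa$ by \eqref{equiv}.

Let $L^{(n)}\to L$. The entire functions $z\mapsto L^{(n)}_z$ are uniformly bounded on compact subsets of $\Theta+i\mathbb R^{\cT}$. They converge to $L_z$ when all $z_S$ have positive real part, because such powers are continuous on positive semidefinite matrices. By Vitali's theorem they converge locally uniformly on all of $\Theta+i\mathbb R^{\cT}$. Thus $L_\theta$ is jointly continuous in $\theta\in\Theta$ and $L$.

By \eqref{pair}, $L_\theta$ never vanishes. So $L\mapsto L_{x\theta}/\|L_{x\theta}\|$, $0\le x\le1$, is a homotopy of maps of the unit sphere, starting at the identity. The map at $x=1$ has degree one and is therefore onto. This proves (i).

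We prove (ii) and (iii) together, by induction on the number of nonzero weights. They are clear for $\theta=0$. Let $S$ be the first set in the list with $\vartheta=\theta_S\ne0$. Let $\theta'$ be $\theta$ with this entry replaced by $0$, and put $N=\|\cdot\|_{\theta'}$.

All edges below $S$ have weight zero. If a subtree contains the edge above $S$, its $\theta'$-weight is the $\theta$-weight of what remains after deleting $S$ and the vertices below it. So $\theta'$ is admissible. In the definition of $N$, the legs in $S$ can be treated as a single leg. In particular, $N$ is invariant under all unitaries of $H_S$. With $\sigma=\sigma_S$ and $M=L_{\theta'}$ we have
\[
\|K\|_\theta=\ext_\tau N(\tau^{-\vartheta/2}K),\qquad L_\theta=\sigma^{\vartheta/2}M,\qquad \sigma^0M=M,\qquad N(M)=1 .
\]

\emph{Proof of (ii).} We already know that $\|L_\theta\|_\theta\le1$. If $\vartheta<0$, letting $\tau\to\sigma$ gives $\|L_\theta\|_\theta\ge N(M)=1$.

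Let $\vartheta>0$ and fix $\tau$. The operator $\tau^{-\vartheta/2}\sigma^{\vartheta/2}$ has the same kernel as $\sigma$. Write it as $Ve^h$, where $V$ is a partial isometry with $V^*V=\sigma^0$, and $h$ is Hermitian and vanishes on $\ker\sigma$. By (a) and (b), the functions
\[
\varphi(x)=\log N(e^{xh}M),\qquad \chi(x)=\log\|e^{-xh}\|_{\vartheta,\sigma}
\]
are convex, and both vanish at $0$.

Since $\theta'$ is admissible, Theorem \ref{key} applies with a small exponent $\delta>0$ on the merged leg $S$ and exponent $0$ elsewhere. It gives $\varphi(x)\le\log\|e^{xh}\|_{\delta,\sigma}$, with equality at $x=0$. Convexity and (c) force $\varphi'(0)=\tr\sigma h$. Also $\chi'(0)=-\tr\sigma h$. Hence $\varphi(1)+\chi(1)\ge0$.

Finally $\sigma^{\vartheta/2}e^{-h}=\tau^{\vartheta/2}V$, so $\chi(1)\le0$. Therefore
\[
N(\tau^{-\vartheta/2}L_\theta)=N(Ve^hM)=e^{\varphi(1)}\ge1 .
\]

\emph{Proof of (iii).} Suppose that $K_n\to K\ne0$, and write $K_n=c_nL^{(n)}_\theta$. By (ii), $c_n=\|K_n\|_\theta$, which is bounded. Any limit point $(c,L)$ of $(c_n,L^{(n)})$ satisfies $K=cL_\theta$, so $c=\|K\|_\theta$. This proves continuity away from $0$, and \eqref{equiv} gives it at $0$.

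If $\vartheta<0$, then $\log\|\cdot\|_\theta$ is a supremum of plurisubharmonic functions, and we are done. Let $\vartheta>0$ and $F(\zeta)=K+\zeta K'$. If $F$ has a zero, then $\log\|F\|_\theta$ is subharmonic by homogeneity. Otherwise fix $\varepsilon>0$. By continuity there is a piecewise constant function $\tau(\zeta)$ on the unit circle with
\[
N\big(\tau(\zeta)^{-\vartheta/2}F(\zeta)\big)\le e^\varepsilon\|F(\zeta)\|_\theta .
\]
Factor $\tau^\vartheta=WW^*$ as in (d). Almost everywhere on the circle, $W^{-1}\tau^{\vartheta/2}$ is unitary. Hence $N(W^{-1}F)\le e^\varepsilon\|F\|_\theta$ and $\|W\|_{2/\vartheta}=1$ there.

Choosing a density matrix proportional to $(W(0)W(0)^*)^{1/\vartheta}$ gives
\[
\log\|F(0)\|_\theta\le\log N\big(W(0)^{-1}F(0)\big)+\log\|W(0)\|_{2/\vartheta}.
\]
The right side is the value at $0$ of a subharmonic function that is bounded above. It is therefore at most $\varepsilon$ plus the mean of $\log\|F\|_\theta$ over the circle. Let $\varepsilon\to0$.
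\end{proof}

For tensors $K\in\bigotimes_jH_j$ and $K'\in\bigotimes_jH_j'$, we regard $K\otimes K'$ and $K\oplus K'$ as tensors with legs $H_j\otimes H_j'$ and $H_j\oplus H_j'$ respectively.

\begin{corollary}\label{rules}
Let $\theta$ be admissible and $r=2/(1+\bar\theta)$. Then $\|\cdot\|_\theta$ does not depend on the list, and is unchanged when the legs are enlarged. It equals $\|\cdot\|$ on product tensors. Moreover,
\begin{gather}
\|(C_1\otimes\cdots\otimes C_m)K\|_\theta\le\|K\|_\theta\prod_j\|C_j\|_\infty,\label{ideal}\\
\|K\otimes K'\|_\theta=\|K\|_\theta\|K'\|_\theta,\qquad \|K\oplus K'\|_\theta^r=\|K\|_\theta^r+\|K'\|_\theta^r .\label{hom}
\end{gather}
\end{corollary}

\begin{proof}
The first assertions follow from Theorem \ref{polar} and the corresponding properties of $L_\theta$. Inequality \eqref{ideal} is Theorem \ref{key} with $p=0$. For \eqref{hom}, computing the marginals gives
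\[
(L\otimes L')_\theta=L_\theta\otimes L'_\theta,\qquad
\big(\lambda^{1/2}L\oplus(1-\lambda)^{1/2}L'\big)_\theta=\lambda^{1/r}L_\theta\oplus(1-\lambda)^{1/r}L'_\theta .\qedhere
\]
\end{proof}

We can now separate the variables $A_j$ in the denominator and in the product below. Write $A^{p/2}=\bigotimes_jA_j^{p_j/2}$ and $Z=\bigotimes_jZ_j$. The operators $Z_j$ are invertible, $L$ is a unit vector, and $\sigma_j$ are its marginals.

\begin{theorem}\label{var}
Let $\theta$ be admissible, $K\ne0$ and $A_j>0$.
\begin{enumerate}
\item[(i)] If $p\in\cL_\theta$, then
\[
\|A^{p/2}K\|_\theta=\min\Big\{c\prod_j\|A_j^{p_j/2}Z_j\|_{p_j,\sigma_j}:\ K=cZL_\theta,\ c>0\Big\}.
\]
\item[(ii)] If $q=2e_l-p\in\cL_{-\theta}$ for some $l$, then
\[
\|A^{p/2}K\|_\theta=\max_{Z,L}\ \frac{|\langle A_lK,\,ZL_{-\theta}\rangle|}{\prod_j\|A_j^{q_j/2}Z_j\|_{q_j,\sigma_j}} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
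In (i), the inequality $\le$ is Theorem \ref{key}. In (ii) we have
\[
\langle A_lK,ZL_{-\theta}\rangle=\langle A^{p/2}K,A^{q/2}ZL_{-\theta}\rangle .
\]
So the inequality $\ge$ follows from \eqref{dual} and Theorem \ref{key} for the weight $-\theta$.

For equality, use Theorem \ref{polar} to write $A^{p/2}K=cL_\theta$ with $c=\|A^{p/2}K\|_\theta$. Take $Z=A^{-p/2}$ in (i). In (ii), take $Z=A^{-q/2}$ and use \eqref{pair}.
\end{proof}

\section{Lieb's Concavity Theorem for tensors via variational method}

The only trace concavity theorem that we use is the following one-variable result.

\begin{theorem}[Epstein \cite{Eps}]\label{epstein}
For $0<p\le1$ and any matrix $X$, the function $A\mapsto\tr(X^*A^pX)^{1/p}$ is concave on positive definite matrices.
\end{theorem}

We also recall when a monomial $\prod_jx_j^{\gamma_j}$ is concave or convex on the positive orthant. It is concave exactly when all $\gamma_j\ge0$ and $\sum_j\gamma_j\le1$. It is convex exactly when all $\gamma_j\le0$, or when just one $\gamma_j$ is positive and $\sum_j\gamma_j\ge1$.

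\begin{theorem}\label{main}
Let $\theta$ be an admissible weight on a tree. If the root has only two children, assume that their weights do not have opposite signs. Let $p\in\mathbb R^m$, $s>0$, and $\Psi(A_1,\dots,A_m)=\|A^{p/2}K\|_\theta^{2s}$.
\begin{enumerate}
\item[(i)] $\Psi$ is jointly concave for all spaces $H_j$ and all $K$ if and only if $p\in\cL_\theta$ and $s\bar p\le1$.
\item[(ii)] $\Psi$ is jointly convex for all spaces $H_j$ and all $K$ if and only if either $p\in[-1,0]^m$, or $s\bar p\ge1$ and $2e_l-p\in\cL_{-\theta}$ for some $l$.
\end{enumerate}
\end{theorem}

If the root has two children, their edges define the same cut. The assumption on their signs is used only for necessity.

\begin{proof}[Proof of sufficiency]
Assume $K\ne0$. For $0<t\le1$ and invertible $Z_j$, Theorem \ref{epstein} shows that
\[
f_j(A_j)=\|A_j^{t/2}Z_j\|_{t,\sigma_j}^{2/t}
\]
is positive and concave. In Theorem \ref{var}, factors with exponent $0$ do not depend on $A$.

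Under the conditions of (i), Theorem \ref{var}(i) writes $\Psi$ as a minimum of positive multiples of $\prod_jf_j(A_j)^{sp_j}$. The set over which we minimize does not depend on $A$. Each product is concave, because the monomial is concave and increasing. Hence $\Psi$ is concave.

Let $q=2e_l-p\in\cL_{-\theta}$ and $s\bar p\ge1$. Theorem \ref{var}(ii) writes $\Psi$ as a maximum of functions
\[
|\ell(A_l)|^{2s}\prod_jf_j(A_j)^{-sq_j},
\]
where $\ell$ is linear. The monomial $x^{2s}\prod_jy_j^{-sq_j}$ has degree $s\bar p\ge1$. It is convex, increasing in $x$ and decreasing in each $y_j$. Hence $\Psi$ is convex.

Finally let $p\in[-1,0]^m$. Put $n(X)=\|(\bigotimes_jX_j^{1/2})K\|_\theta$ for tuples of positive definite operators. By \eqref{ideal}, $n$ is increasing in each $X_j$. Write $Y_j=X_j^{1/2}e^{2h_j}X_j^{1/2}$, so that the geometric mean is $X_j\sharp Y_j=X_j^{1/2}e^{h_j}X_j^{1/2}$. Theorem \ref{polar}(iii) and fact (b), with $h=\sum_jh_j$, give $n(X\sharp Y)^2\le n(X)n(Y)$. Operator concavity of $x^{-p_j}$ and the harmonic--geometric mean inequality give
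\[
\Big(\frac{A_j+B_j}2\Big)^{p_j}\le\Big(\frac{A_j^{-p_j}+B_j^{-p_j}}2\Big)^{-1}\le A_j^{p_j}\sharp B_j^{p_j}.
\]
Thus the continuous function $\log\Psi$ is midpoint convex, and $\Psi$ is convex.
\end{proof}

For necessity we need a tensor that detects a given subtree and no other edges. An \emph{end} of $\Gamma$ is a vertex that has degree one in $\Gamma$.

\begin{lemma}\label{test}
Let $\theta$ be admissible. Let $\Gamma$ be a subtree with at least one edge, each end of which is a leg or has degree at least three in the whole tree. Put $r=2/(1+\theta(\Gamma))$. Then there are $\psi_0,\psi_1\in(\mathbb C^2)^{\otimes m}$ and $c>0$ such that $\psi_\nu$ has the factor $|\nu\rangle$ on every leg in $\Gamma$, and
\[
\|x_0\psi_0+x_1\psi_1\|_\theta=c\,(x_0^r+x_1^r)^{1/r},\qquad x_0,x_1>0 .
\]
\end{lemma}

\begin{proof}
At each end of $\Gamma$ that is not a leg, choose two edges outside $\Gamma$, and one leg beyond each of them. All chosen legs lie in different components of the complement of $\Gamma$. Let $\psi_\nu$ be the product of $|\nu\rangle$ on each leg in $\Gamma$, of $(|00\rangle+(-1)^\nu|11\rangle)/\sqrt2$ on each chosen pair, and of $|0\rangle$ on the remaining legs. Let $L=y_0\psi_0+y_1\psi_1$ be a unit vector with $y_0,y_1>0$.

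Suppose that the edge above $S$ lies in $\Gamma$. It separates no chosen pair, and there is an end on each side of it. So the expression for $L$ is a Schmidt decomposition with respect to $S$, and $\sigma_S^z\psi_\nu=y_\nu^{2z}\psi_\nu$.

Suppose that this edge is not in $\Gamma$. Let $R$ be the set of legs on the side away from $\Gamma$, so $R$ is $S$ or its complement. It contains at most one chosen leg. Since $\Gamma$ has at least two ends, the cross terms in the marginal $\sigma_R$ vanish. Thus $\sigma_R$ is a pure state, or $\frac12I$ tensored with a pure state. Hence $\sigma_R^z$ multiplies $\psi_0$ and $\psi_1$ by one scalar, independent of $y$.

This settles the sets with $R=S$. The remaining sets of $\cT$ are among the top vertex of $\Gamma$ and its ancestors. Put them last in the list, so that they act first on $L$. They too contribute constants, since $\sigma_S^zL=\sigma_R^zL$. Altogether
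\[
L_\theta=c^{-1}\big(y_0^{2/r}\psi_0+y_1^{2/r}\psi_1\big),
\]
with $c$ independent of $y$. Now apply Theorem \ref{polar}(ii).
\end{proof}

\begin{proof}[Proof of necessity in Theorem \ref{main}]
We repeatedly use the following observation. If $\gamma>0$ and $(1+\varepsilon f)^\gamma$ is concave, or convex, for all $\varepsilon>0$, then so is $f$.

\emph{Step 1: product tensors.} For a product tensor, $\Psi=\prod_j\langle x_j,A_j^{p_j}x_j\rangle^s$. Take $A_j=1\oplus A$ and $x_j=1\oplus\varepsilon^{1/2}x$, and fix the other variables. This shows that $A^{p_j}$ is operator concave in case (i) and operator convex in case (ii). So $p_j\in[0,1]$, respectively $p_j\in[-1,0]\cup[1,2]$.

One-dimensional legs give the monomial $\prod_ja_j^{sp_j}$. In case (i) it follows that $s\bar p\le1$. In case (ii), either $p\in[-1,0]^m$ and we are done, or $s\bar p\ge1$ and exactly one exponent is positive. In the latter case call it $p_1$, and put $q=2e_1-p\in[0,1]^m$.

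It remains to prove, for every subtree, that
\begin{equation}\label{need}
p(\Gamma)\le1+\theta(\Gamma)\quad\text{in case (i)},\qquad q(\Gamma)\le1-\theta(\Gamma)\quad\text{in case (ii)}.
\end{equation}
These hold for single vertices. The only other subtrees not covered by Lemma \ref{test} have a root of degree two as an end. For such a subtree, delete its root edge if that edge contributes nonnegatively to the right side of \eqref{need}. Otherwise add the other root edge. By the assumption on signs, the inequality for the new subtree implies the one for $\Gamma$. So we may assume that Lemma \ref{test} applies.

\emph{Step 2: diagonal variables.} Take $K=\psi_0+\varepsilon^{1/r}\psi_1$. Let $A_j=\operatorname{diag}(1,a_j)$ for the legs in $\Gamma$, and $A_j=I$ otherwise. Then
\[
\Psi=c^{2s}\Big(1+\varepsilon\prod_{j\in\Gamma}a_j^{rp_j/2}\Big)^{2s/r}.
\]
In case (i) the monomial is concave, so $p(\Gamma)\le2/r=1+\theta(\Gamma)$. In case (ii), if $\Gamma$ contains leg $1$, the monomial is convex and has a positive exponent. Then $2-q(\Gamma)=p(\Gamma)\ge1+\theta(\Gamma)$, as required.

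\emph{Step 3: case (ii), when $\Gamma$ does not contain leg $1$.} Put $D=\bigotimes_{j\ge2}A_j^{p_j/2}$. We claim that
\begin{equation}\label{claim}
(K,A_2,\dots,A_m)\mapsto\|(I\otimes D)K\|_\theta^{2s}\quad\text{is jointly convex.}
\end{equation}
Let $E$ be a copy of $\bigotimes_{j\ge2}H_j$, and let $\Omega\in E\otimes\bigotimes_{j\ge2}H_j$ be maximally entangled. Then $K=(X\otimes I)\Omega$, where $X:E\to H_1$ depends linearly on $K$. Put $f(P)=\|(P^{1/2}\otimes D)\Omega\|_\theta^{2s}$ for $P\ge0$. By \eqref{ideal}, $f$ is increasing and the function in \eqref{claim} is $f(X^*X)$.

If $p_1=1$, then $f$ is jointly convex in $(P,A_2,\dots,A_m)$ by hypothesis and continuity. Since $X^*X$ is operator convex in $X$, the claim follows.

If $p_1>1$, use $H_1\oplus E$ as the first leg, with $\Omega$ in the second summand. For $\|X\|_\infty^2<\mu$ take
\[
A_1=\begin{pmatrix}I&\delta X\\ \delta X^*&\mu\delta^2I\end{pmatrix}>0 ,
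\]
which is affine in $X$. The singular value decomposition of $X$ reduces $A_1$ to blocks of size at most two. In a block with singular value $x$, the eigenvalues are $1+O(\delta^2)$ and $O(\delta^2)$, and the top eigenvector is $(1,\delta x)+O(\delta^2)$. Hence the compression of $A_1^{p_1}$ to $E$ is $\delta^2X^*X+o(\delta^2)$. So the convex functions $\delta^{-2s}\Psi$ converge to $f(X^*X)$ as $\delta\to0$. Since $\mu$ is arbitrary, \eqref{claim} follows.

Apply \eqref{claim} to $K=\psi_0+\varepsilon^{1/r}x\psi_1$ with $x>0$, and to the diagonal variables of Step 2. It shows that $x^r\prod_{j\in\Gamma}a_j^{-rq_j/2}$ is convex. Therefore $2-q(\Gamma)\ge2/r=1+\theta(\Gamma)$, which completes the proof of \eqref{need}.
\end{proof}

We turn to applications. Let $1\le a,b<\infty$ and $\gamma=1/a-1/b$. For $X\ge0$ on $H_1\otimes H_2$, Pisier's norm \cite{Pis,DJKR} is
\[
\|X\|_{(a,b)}=\ext_\tau\big\|(\tau^{-\gamma/2}\otimes I)X(\tau^{-\gamma/2}\otimes I)\big\|_b .
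\]
For a density matrix $X$ and $\alpha>1$, the quantity $\frac{\alpha}{1-\alpha}\log\|X\|_{(1,\alpha)}$ is the sandwiched R\'enyi entropy of the second system conditioned on the first.

\begin{corollary}
Let $s>0$ and $1\le a,b<\infty$, and consider
\[
(A,B)\mapsto\big\|(A^{p/2}\otimes B^{q/2})X(A^{p/2}\otimes B^{q/2})\big\|_{(a,b)}^s .
\]
\begin{enumerate}
\item[(i)] It is jointly concave for all $X\ge0$ in all dimensions if and only if $p,q\ge0$, $q\le1/b$, $p+q\le1/a$ and $s(p+q)\le1$.
\item[(ii)] It is jointly convex for all $X\ge0$ in all dimensions if and only if either $p,q\in[-1,0]$, or one exponent lies in $[1,2]$, the other lies in $[-1,0]$, $p+q\ge1+1/a-1/b$ and $s(p+q)\ge1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $K\in H_1\otimes H_2\otimes H_3$ be a purification of $X$. The weight $\theta=(\gamma,0,1/b-1)$ on the star is admissible. By \eqref{basic}, applied to the third leg, $\|K\|_\theta^2=\|X\|_{(a,b)}$. Apply Theorem \ref{main} with exponents $(p,q,0)$.
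\end{proof}

\begin{corollary}\label{spectrum}
Let $\theta\ge0$ be a weight on any tree.
\begin{enumerate}
\item[(i)] If the operators $C_l$ act on one leg and $\sum_lC_l^*C_l\le I$, then $\sum_l\|C_lK\|_\theta^2\le\|K\|_\theta^2$.
\item[(ii)] If $\bar\theta=1$, the limit $F_\theta(K)=\lim_{\lambda\to\infty}\|K\|_{\lambda\theta}^{2/(1+\lambda)}$ exists. It is multiplicative under $\otimes$, additive under $\oplus$, and equal to $1$ on nonzero product tensors. It does not increase when arbitrary linear maps are applied to the legs.
\item[(iii)] In the setting of (ii), let $K$ be a maximally entangled pair of qubits on legs $j,l$, with the other legs trivial. Then $F_\theta(K)=2^{\theta(\Gamma_{jl})}$, where $\Gamma_{jl}$ is the path from $j$ to $l$.
\end{enumerate}
\end{corollary}

\begin{proof}
Since $e_j\in\cL_\theta$, the function $A_j\mapsto\|A_j^{1/2}K\|_\theta^2$ is concave. It is also increasing and homogeneous of degree one, and $\|C_lK\|_\theta=\|\,|C_l|K\|_\theta$. This gives (i).

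The function of $\lambda$ in (ii) is bounded by \eqref{equiv}. By \eqref{norm} it is definable in the real field with exponentiation, which is o-minimal \cite{Wil}. It is therefore eventually monotone and has a limit. The stated properties follow from Corollary \ref{rules}, because $\|C_j\|_\infty^{2/(1+\lambda)}\to1$ for $C_j\ne0$.

For (iii), the normalized pair $L$ satisfies $L_{\lambda\theta}=2^{-\lambda\theta(\Gamma_{jl})/2}L$.
\end{proof}

By (i) and \eqref{hom}, $\|K\|_\theta^2$ is a multiplicative entanglement monotone of pure states. Part (ii) says that $F_\theta$ is a point of Strassen's asymptotic spectrum \cite{Str} of all complex tensors with $m$ legs.

The quantum functionals of \cite{CVZ} with weights $w_j$ on single legs take the values $2^{w_j+w_l}$ on the pairs in (iii). Suppose that all $\theta_S$ are positive and that the tree has two vertices of degree at least three. Its path lengths are then not of the form $w_j+w_l$, so $F_\theta$ is none of those functionals.

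\begin{remark}
For stars we expect Corollary \ref{spectrum} to reproduce the functionals of \cite{Vrana,CVZ}. We have not proved this, nor compared $F_\theta$ with the functionals studied in \cite{Bot}. Theorem \ref{main} does not cover weights on overlapping sets of legs that are not nested, because the proof of Theorem \ref{key} uses the tree structure.
\end{remark}

\end{document}
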